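# On the exact and approximate solvability of water allocation problems with two or more contaminants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far freshwater minimization can be solved for fixed-load processes with several contaminants. With two contaminants, deciding whether the pinch target can be met is complete for the existential theory of the reals. This holds even when every network meeting the target has a known acyclic flowsheet, known process flowrates and all key components at their maximum concentrations. The minimum consumption of a two-contaminant plant with rational data can generate any real algebraic number field. In general, therefore, neither a formula in radicals nor a mixed-integer linear program with rational coefficients gives it.

However, suppose that recycles are allowed and that both the number of contaminants and the ratio between positive concentration limits are bounded. Then a network within any fixed percentage of the global optimum can be found in polynomial time. Unless P = NP, neither bound can be dropped, and the time cannot be polynomial in the reciprocal of the tolerance.

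*Keywords:* Water networks; Freshwater targeting; Global optimality; Computational complexity

## 1. Introduction

A plant can save freshwater by passing the effluent of one process to another. Takama et al. (1980) formulated the resulting design problem, and Wang and Smith (1994) introduced its pinch target. For one contaminant the theory is complete: outlet concentrations can be fixed at their limits, the model becomes linear, and an optimal network can be constructed directly (Savelski and Bagajewicz, 2000, 2001).

For several contaminants, Savelski and Bagajewicz (2003) gave conditions of maximum outlet concentration and of monotonicity for key components. Their stated purpose was to replace general nonlinear programming by procedures that guarantee global optimality. Bagajewicz et al. (2000) combined such conditions with a tree search. Other approaches use spatial branching or bound contraction (Karuppiah and Grossmann, 2006; Faria and Bagajewicz, 2011), or an infinite linear program in which the number of exchangers is free (Wilson and Manousiouthakis, 2000). To our knowledge, it has remained open whether some further condition could remove the nonlinearity, and whether near-optimality can be guaranteed in polynomial time.

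The closest complexity results concern the pooling problem, which is strongly NP-hard and hard to approximate (Alfaki and Haugland, 2013; Dey and Gupte, 2015; Haugland, 2016; see Letsios et al., 2020). Pooling instances prescribe pipes, capacities and prices, and are hard already with one quality. These results do not settle water allocation, where every pipe is available, nothing has a capacity, and one contaminant is easy.

We show that two contaminants suffice to encode arbitrary polynomial equations. The main idea is to make both contaminants pinch at many concentrations at once. A fully connected plant then separates into isolated mixing stations, whose balances perform arithmetic. This gives a universality theorem of the kind introduced by Mnëv (1988). We then show that the guarantee sought in 2003 is available within any fixed tolerance, provided recycles are allowed and the number of contaminants and the spread of the limits are bounded.

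Section 2 states the model. Section 3 treats exact solution and ends with an example. Section 4 gives the approximation scheme and its limits.

## 2. Problem statement

A plant has $n$ processes and $K$ contaminants. Process $j$ picks up a fixed load $L_j\ge0$, $L_j\ne0$, and has inlet and outlet concentration limits $0\le a_j<b_j$. These are rational vectors indexed by contaminant, and vector inequalities are componentwise. Source $0$ is freshwater, with concentration $c_0=0$.

A *feasible network* consists of flows $F_{ij}\ge0$, discharges $D_j\ge0$, and inlet and outlet concentrations $u_j,c_j$ such that

$$F_j=\sum_{i=0}^nF_{ij}=D_j+\sum_{k=1}^nF_{jk},\tag{1}$$

$$F_ju_j=\sum_{i=0}^nF_{ij}c_i,\qquad F_jc_j=F_ju_j+L_j,\tag{2}$$

$$0\le u_j\le a_j,\qquad c_j\le b_j.\tag{3}$$

All connections are allowed, including recycles. The consumption is $W=\sum_jF_{0j}$, and $W^*$ is its infimum.

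**Definitions.**

- *Base flow.* Following Savelski and Bagajewicz (2003), put $g_j=\max_sL_{js}/b_{js}$. A contaminant attaining the maximum is a *key component*. Every feasible network has $F_j\ge g_j$, and $g_j$ units of freshwater suffice to run process $j$ alone.
- *Spread.* The number $R$ is the largest ratio between two positive limits, inlet or outlet, of the same contaminant.
- *Pinch target.* For a contaminant $s$ and a concentration $p>0$, let $\ell_j$ be $L_{js}$ times the fraction of $[a_{js},b_{js}]$ lying below $p$. The target of $s$ is $\max_p\sum_j\ell_j/p$, and the maximum is attained at one of the limits. The target of the plant is the largest of these.
- *The class $\exists\mathbb R$.* It consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

**Comparison principle.** Suppose that flows satisfy (1) with all $F_j>0$, and that vectors $\gamma_j\ge0$ satisfy

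$$\sum_{i\ge1}F_{ij}\gamma_i+L_j\le F_j\gamma_j.\tag{4}$$

Iterating (2) from zero gives an increasing sequence bounded by $\gamma$. Hence (2) has a solution with $0\le c_j\le\gamma_j$. In particular, replacing a reused stream by freshwater raises no concentration.

## 3. Limits of exact solution

We begin with the classical pinch bound, written with all its slack terms.

**Lemma 1. (Pinch Identity).** *Fix $s$ and $p>0$, and put $h(z)=\max(p-z_s,0)$. For a feasible network define*

$$\lambda_j=F_j[h(u_j)-h(c_j)]=\min\{L_{js},F_jh(u_j)\},\qquad \mu_j=\sum_{i\ge0}F_{ij}h(c_i)-F_jh(u_j).\tag{5}$$

*Then $\lambda_j\ge\ell_j$, $\mu_j\ge0$, and*

$$pW=\sum_j\,[\lambda_j+\mu_j+D_jh(c_j)].\tag{6}$$

*Moreover, $\mu_j$ is unchanged if $h$ is replaced by $\bar h(z)=\max(z_s-p,0)$.*

**Proof.** Summing (5) and using (1) gives (6). The statements on $\mu_j$ hold because $h$ is convex and $h-\bar h$ is affine.

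The inequality $\lambda_j\ge\ell_j$ is immediate unless $a_{js}<p<b_{js}$. In that case put
$$\alpha=p-a_{js},\quad \beta=b_{js}-p,\quad \alpha'=p-u_{js}\ge\alpha,\quad \beta'=\bar h(c_j)\le\beta.$$
Then $\lambda_j=L_{js}\alpha'/(\alpha'+\beta')$, so

$$\lambda_j-\ell_j=\frac{L_{js}}{b_{js}-a_{js}}\cdot\frac{\beta(\alpha'-\alpha)+\alpha(\beta-\beta')}{\alpha'+\beta'}\ge0.\qquad\square\tag{7}$$

**Definition.** A *system* $\Phi$ has variables $x_1,\dots,x_\nu\in[\frac12,2]$ and an ordered list of $\nu'$ equations. Each equation states that a sum of $r\in\{1,2,3\}$ terms, each of the form $x_i$, $-x_i$ or $1/x_i$, equals a constant $\eta\in\{0,\frac12,\dots,3\}$. We require that:

- the terms of an equation involve different variables;
- each variable occurs in at most three equations, and as a reciprocal only in the last of them;
- each equation, taken alone, has a solution.

The first two requirements can always be met. Give each occurrence of a variable its own copy, and tie the copies in a chain by equations $x-x'=0$, listed first. We do this without further comment. The third requirement is then evident for every equation used below.

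**Construction.** We associate with $\Phi$ a plant with two contaminants, A and B. Put

$$T=3+\max(\nu,\nu'),\quad M=20(T+1),\quad P=(2T+1)M,\quad p_k=(T+k)M\quad(1\le k\le T).$$

The lines $A=p_k$ and $B=p_l$ cut the concentration quadrant into cells $(k,l)$, with $0\le k,l\le T$. For $k,l\ge1$, the *anchor* of cell $(k,l)$ is $(p_k+20l,\ p_l+20k)$. Points of a cell are described by their *offset* from its anchor.

The following cells are *stations*:

- Variable $x_i$ has a column distributor at $(i+1,1)$ and a column collector at $(i+1,T-1)$.
- Equation $e$ has a row distributor at $(1,e+1)$ and a row collector at $(T-1,e+1)$.
- An occurrence of $x_i$ in equation $e$ has a junction at $(i+1,e+1)$.

Cell $(T,T)$ is the *exit*. Each process departs from one cell and arrives at another:

- Two *supplies* run from the origin to each distributor.
- In each column, one *vertical link* runs directly from distributor to collector. In addition, a chain of vertical links runs from the distributor through the junctions, in order, to the collector.
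- For each junction, one *horizontal link* runs to it from its row distributor, and another runs from it to its row collector.
- One *drain* runs from each collector to the exit.

Table 1 assigns to each process a flow $f_j$, a departure point $U_j$ and an arrival point $C_j$. Supplies have $U_j=0$.

**Table 1.** Entries are (flow; A offset, B offset). V and H denote vertical and horizontal links.

| Cell | Arriving | Departing |
|---|---|---|
| Column distributor | $(1;\frac12,0)$, $(1;2,0)$ | two V $(1;0,0)$ |
| Row distributor | $(\frac r2;0,\frac\eta r-5)$, $(\frac r2;0,\frac\eta r+5)$ | $r$ H $(1;0,0)$ |
| Junction for $\sigma x$, $\sigma=\pm1$ | V $(1;0,5\sigma)$, H $(1;5,0)$ | V $(1;1,4\sigma)$, H $(1;4,\sigma)$ |
| Junction for $1/x$ | V $(1;0,\frac15)$, H $(1;5,0)$ | V $(\frac12;0,\frac25)$, H $(\frac32;\frac{10}3,0)$ |
| Column collector | offsets zero, total flow $f$ | $(f;\frac5{2f},0)$ |
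| Row collector | offsets zero, total flow $f$ | $(f;0,\frac\eta f)$ |
| Exit | offsets zero | none |

Let $d_j=(1,0)$ for vertical links, $d_j=(0,1)$ for horizontal links, and $d_j=0$ otherwise. The plant data are

$$a_j=U_j+5d_j,\qquad b_j=C_j+5d_j,\qquad L_j=f_j(b_j-a_j).\tag{8}$$

Only these data define the plant; no connection is prescribed or forbidden.

All nonzero limits have offsets in $[-5,8]$. Consequently, every limit is at distance at least 10 from every line, and both coordinates of $b_j-a_j$ are at least 10. The positive limits lie between $p_1>P/2$ and $P$, so $R<2$. Let $W_0$ be the total flow of the supplies.

A point $x\in[\frac12,2]^\nu$ assigns a *signal* $\xi_j$ to each link. The chain of variable $x_i$ carries $x_i$, and its direct link carries $\frac52-x_i$. Both horizontal links of a junction carry the value of its term. The corresponding operating conditions are

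$$F_j=f_j,\qquad u_j=U_j+\frac{\xi_j}{f_j}d_j,\qquad c_j=C_j+\frac{\xi_j}{f_j}d_j.\tag{9}$$

**Theorem 1. (Realization of a System).** *The plant associated with $\Phi$ has the following properties.*

*(a) The pinch target of each contaminant is $W_0$.*

*(b) Feasible networks with $W=W_0$ correspond one to one, through (9), to solutions of $\Phi$. The correspondence and its inverse are continuous rational maps with rational coefficients. In these networks, water passes from $i$ to $j$ only if $i$ arrives at the cell from which $j$ departs.*

*(c) There is an absolute constant $\kappa$ with the following property. For every feasible network with $W=W_0+\varepsilon$ and $\varepsilon\le T^{-\kappa}$, some $x\in[\frac12,2]^\nu$ satisfies (9) and all equations of $\Phi$ with error at most $T^\kappa\varepsilon$.*

**Proof.** *Part 1: Every line is a pinch.* Fix a contaminant $s$ and let $p=p_k$. By (8),

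$$\ell_j=f_j[h(a_j)-h(b_j)]=f_j[h(U_j)-h(C_j)].$$

The second equality holds because the shift $5d_j$ changes coordinate $s$ only when both ends of $j$ lie in the same strip, where $h$ is affine.

Group these terms by cell. The origin contributes $pW_0$, and cells above $p$ contribute nothing. Each station conserves flow. Thus, writing $o_j$ for the offsets of Table 1, a station below $p$ contributes coordinate $s$ of

$$\sum_{\rm arriving}f_jo_j-\sum_{\rm departing}f_jo_j.$$

This vector is zero at a junction. It is $\pm(\frac52,0)$ at the two ends of a column and $\pm(0,\eta)$ at the two ends of a row. The nonzero contributions cancel in pairs, giving

$$\sum_j\ell_j=pW_0.\tag{10}$$

*Part 2: A solution gives a network.* Let $x$ solve $\Phi$. Since $|\xi_j/f_j|\le4$, the values (9) respect the limits. The overall contaminant balance of a station is

$$\sum_{\rm arriving}(f_jo_j+\xi_jd_j)=\sum_{\rm departing}(f_jo_j+\xi_jd_j).\tag{11}$$

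At the ends of a row, this is the equation of that row. At all other stations it holds identically.

Feed the supplies with freshwater and discharge the drains. At a collector, send everything to the drain.

Every other station receives two streams of distinct compositions $c',c''$. It suffices to write each departing inlet as $u_j=c'+t_j(c''-c')$ with $0\le t_j\le1$. Process $j$ then takes flows $(1-t_j)f_j$ and $t_jf_j$ from the two streams, and the overall balances show that both are used exactly.

At a distributor such $t_j$ exist, because the signals lie between the offsets of the two supplies. At junctions, direct substitution gives the following offsets and fractions.

| Term | $c'$ | $c''$ | Vertical inlet; $t$ | Horizontal inlet; $t$ |
|---|---|---|---|---|
| $\sigma x$ | $(x,5\sigma)$ | $(5,\sigma x)$ | $(x+1,4\sigma)$; $\frac1{5-x}$ | $(4,\sigma x+\sigma)$; $\frac{4-x}{5-x}$ |
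| $1/x$ | $(x,\frac15)$ | $(5,\frac1x)$ | $(2x,\frac25)$; $\frac x{5-x}$ | $(\frac{10}3,\frac2{3x})$; $\frac{10/3-x}{5-x}$ |

All four fractions lie in $(0,1)$. We therefore obtain a feasible network with $W=W_0$.

If B is ignored, the same construction works for any $x\in[\frac12,2]^\nu$. If A is ignored, it works with a separate solution of each equation in its own row. In these two cases, a distributor whose streams have equal concentrations may divide them arbitrarily. Thus each contaminant alone can be handled with $W_0$, whether or not $\Phi$ is solvable. Together with (10) and Lemma 1, this proves (a).

*Part 3: A nearly optimal network separates into stations.* Let $W=W_0+\varepsilon$. Write $\approx$ for equality up to $T^{O(1)}\varepsilon$, with an absolute exponent. There are $O(T)$ processes, and concentrations are at most $P=O(T^2)$. We take $\kappa$ large enough that all errors below are less than $1/10$. By (6) and (10), for every line and every $j$,

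$$0\le\lambda_j-\ell_j\le p\varepsilon,\qquad 0\le\mu_j\le p\varepsilon,\qquad 0\le D_jh(c_j)\le p\varepsilon.\tag{12}$$

In each coordinate $s$ with $d_{js}=0$, process $j$ crosses a line. Apply (7), where $\alpha,\beta\ge10$, $\alpha'+\beta'\le P$ and $f_j\ge\frac12$. This gives $u_{js}\approx a_{js}$ and $c_{js}\approx b_{js}$, and therefore $F_j\approx f_j$.

In the remaining coordinate of a link, let $p$ be the nearest line below $a_{js}$. Here $\ell_j=0$ and $L_{js}\ge5$, so (5) and (12) give $h(u_j)\approx0$. It follows that $c_{js}=u_{js}+L_{js}/F_j\ge p+9$.

Thus each outlet lies in its arrival cell, at distance at least 1 from every line. Each inlet lies in its departure cell up to the permitted error. Defining $\xi_j=f_j(u_j-U_j)\cdot d_j$, we obtain (9) with $\approx$.

Suppose that source $i$ lies in a cell other than the departure cell of $j$. Freshwater is counted in cell $(0,0)$. Some line separates the two cells. If $c_i$ is below it, then $h(c_i)\ge1$ and $h(u_j)\approx0$, so the bound on $\mu_j$ gives $F_{ij}\approx0$. If $c_i$ is above it, use $\bar h$ instead. The last bound in (12), applied to the two lines $p_T$, gives $D_j\approx0$ unless $j$ arrives at the exit.

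Hence (11) holds with $\approx$ at every station. Each departing inlet is also, with $\approx$, a mixture of the arriving streams.

*Part 4: The signals solve the system.* The first link of a chain is fed by the two supplies of its column. Its signal is therefore $\approx x_i$ for some $x_i\in[\frac12,2]$. By (11), the direct link has signal $\approx\frac52-x_i$.

At a junction, the A balance preserves the vertical signal $x$, and the B balance preserves the horizontal signal $y$. The departing vertical inlet is, with $\approx$, collinear with the two arriving compositions. For the two kinds of junction this reads

$$\det\begin{pmatrix}1&-\sigma\\5-x&y-5\sigma\end{pmatrix}=y-\sigma x\approx0,\qquad
\det\begin{pmatrix}x&1/5\\5-x&y-1/5\end{pmatrix}=xy-1\approx0.$$

So $y$ is $\approx$ the value of the term. Balance (11) at the row distributor now gives the equation of the row. This proves (c).

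For $\varepsilon=0$ all these relations are exact, and the flows within stations must be those of Part 2. These flows are rational functions of $x$. Conversely, the flow from the second supply of variable $x_i$ into its chain is $\frac23(x_i-\frac12)$, which recovers $x_i$. This proves (b). □

**Remark.** The networks in (b) are acyclic, and no water passes through more than six processes. A link spanning $\Delta$ cells raises its crossing coordinate by at least $100\Delta-13$, and the other by at most $20\Delta+13$. Since $R<2$, the crossing coordinate is its key component.

Hence every process has its key component at both the inlet and the outlet limit. Every concentration also rises from the combined precursor stream to the outlet. These networks thus satisfy the maximum concentration and monotonicity conditions of Savelski and Bagajewicz (2003).

**Theorem 2. (Complexity of Meeting the Target).** *Deciding whether a plant has a feasible network meeting its pinch target is $\exists\mathbb R$-complete. It remains so with $K=2$, $R<2$, positive loads, and integer data of size $O(n^2)$.*

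**Proof.** The target is computable in polynomial time, and (1)–(3) are polynomial conditions. So the problem is in $\exists\mathbb R$.

Abrahamsen et al. (2022) proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$. Write these equations as $x=1$, $x+y-z=0$ and $1/x-y=0$, and apply Theorem 1. The entries of Table 1 have bounded denominators, so a fixed change of units makes the data integers of size $O(T^2)=O(n^2)$. □

In particular, the problem is strongly NP-hard. Unless NP $=\exists\mathbb R$, it cannot even be solved by guessing polynomially many discrete choices, such as key components and connections, and then computing for polynomial time.

**Theorem 3. (Universality of Optimal Networks).** *Let $S$ be a nonempty compact set defined by finitely many inequalities $q_i(z)\ge0$, where the $q_i$ are integer polynomials. There is a two-contaminant plant whose set of optimal networks is homeomorphic to $S$, by maps that are rational over $\mathbb Q$ in both directions.*

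**Proof.** By Theorem 1(b), it suffices to represent $S$ by a system. We use the scaling idea of Abrahamsen and Miltzow (2019).

Represent a number $t\in[-\frac12,1]$ by the variable $X=1+t$. The equations

$$X=1,\qquad X=\tfrac32,\qquad X+X'-X''=1,\qquad 1/X-X'=0$$

provide the constants $0$ and $\frac12$, sums, differences, halves, and the function $\iota(t)=1/(1+t)-1$. Squares and products follow from

$$t^2=-\iota\!\left(\frac{\iota(t)+\iota(-t)}2\right),\qquad tt'=\frac{(t+t')^2-t^2-t'^2}2.$$

Generate $\delta=2^{-N}$ by repeated halving, and take the coordinates of $\delta z$ as inputs. Let $m\ge1$ bound the degrees of the $q_i$. Then $\delta^mq_i(z)$ is a homogeneous integer polynomial in $\delta$ and the inputs. Compute it by a sequence of the operations above that does not depend on $N$. Finally, introduce a variable representing $\delta^mq_i(z)-\frac12$. Its lower bound enforces $q_i(z)\ge0$.

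Every solution therefore comes from a point $z\in S$, and all its variables are rational functions of $z$. Conversely, the intermediate values in the computation of $\delta^mq_i(z)$ tend to zero uniformly on $S$ as $N\to\infty$. For large $N$, every $z\in S$ thus gives a solution within the permitted range. □

In these plants the optimal flows are complicated, but the consumption is the integer $W_0$. We now show that the consumption itself can be equally complicated.

**Theorem 4. (Universality of the Minimum Consumption).** *For every real algebraic number $\zeta$, there is a two-contaminant plant with rational data whose minimum consumption is attained and satisfies $\mathbb Q(W^*)=\mathbb Q(\zeta)$.*

**Proof.** Constants in this proof may depend on $\zeta$, but not on the parameter $\theta$ introduced in Part 2.

*Part 1: An effluent that records $\zeta$.* Describe $\{\zeta\}$ by its minimal polynomial and a closed rational interval containing no other root. The proof of Theorem 3 gives a system with a unique solution, in which one variable $X$ equals $X^*=1+\delta\zeta$.

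A point satisfying this system with small error $\varepsilon$ is within $O(\varepsilon)$ of the solution. Indeed, the operations used are Lipschitz near the permitted range. Hence $z$ is within $O(\varepsilon)$ of the interval, and the minimal polynomial is $O(\varepsilon)$ at $z$. Since the root is simple, $z-\zeta=O(\varepsilon)$, and the other variables follow.

Add a variable $X'$ and the equation $X-X'=0$. Build the plant, and modify it in three ways:

1. Move the collector of this equation along its row to column $T$. Give its arriving links, for $X$ and $-X'$, the offsets $(-1,0)$ and $(1,0)$.
2. Replace its drain by two vertical links of flow 1. They depart at offsets $(0,\pm\frac14)$ and arrive at the exit with offset zero.
3. Add $4P$ to the B coordinate of every arrival point at the exit.

Define the data again by (8). The new station conserves flow and weighted offsets, so (10) still holds. By the same grouping, (10) also holds for contaminant B at $p=4P$.

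The proof of Theorem 1(b) and (c) applies to this plant, with concentrations now bounded by $5P$. Only the new station needs checking. It receives the offsets $(-1,X)$ and $(1,-X)$. An inlet $(\xi,\pm\frac14)$ lies between them exactly when $\xi=\mp1/(4X)$, and these signals satisfy (11). Since $X\ge\frac12$, the approximate version holds as well.

Let $E$ be the A coordinate of the exit anchor, and put

$$q^*=E-\frac1{4X^*}.$$

The network with consumption $W_0$ discharges a unit stream with A concentration $q^*$. Moreover, there is a constant $C$ with the following property. If $\varepsilon$ is small and the consumption is at most $W_0+2\varepsilon$, then

$$c_{jA}\ge q^*-C\varepsilon\ \text{ for processes arriving at the exit},\qquad c_{jA}\ge p_1>q^*/2\ \text{ for all }j.\tag{13}$$

*Part 2: A process that reuses this effluent.* Call the existing processes *old*. For a small rational $\theta\in(0,1]$, add a process $Z$ with

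$$a_Z=(1,5P),\qquad L_Z=16P(W_0+1)\,(1,1),\qquad b_Z=a_Z+L_Z/\theta.$$

It can run on $\theta/q^*$ units of the stream above and $\theta(1-1/q^*)$ units of freshwater. We claim that this is optimal:

$$W^*=W_0+\theta(1-1/q^*).\tag{14}$$

Consider any feasible network with $W\le W_0+\theta$. Lemma 1 for A at $p=2$ gives $\min\{L_{ZA},F_Z\}\le2W$. Hence $F_Z\le2(W_0+1)$, and both coordinates of $c_Z$ are at least $8P$.

Put $w=F_{0Z}$ and $\varepsilon=W-W_0-w\le\theta$. Let $\rho$ be the flow from $Z$ to old processes. Let $v$ be the flow into $Z$ from old processes that do not arrive at the exit.

Apply Lemma 1 to B at $p=4P$. The old $\lambda_j$ sum to at least $pW_0$. Using $\bar h$, the old $\mu_j$ sum to at least $p\rho$. Finally,
$$\lambda_Z+\mu_Z=\sum_iF_{iZ}h(c_i)\ge pw+3Pv.$$
Therefore

$$\varepsilon\ge\rho+\tfrac34v.\tag{15}$$

Remove $Z$, discharge the reused water that it received, and replace its deliveries by freshwater. By the comparison principle, this gives a feasible network of the old plant with no higher concentrations. Its consumption is $W_0+\varepsilon+\rho\le W_0+2\varepsilon$. For small $\theta$, the lower bounds (13) hold in that network, and hence in the original one.

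Take $\theta\le1/(3C)$, and apply (5) to A at $p=q:=q^*-C\varepsilon>1$. Then

$$\theta(q-1)=\ell_Z\le\lambda_Z+\mu_Z\le qw+qv/2.$$

Since $1/q-1/q^*\le C\varepsilon$, and $v/2\le2\varepsilon/3$ by (15),

$$W=W_0+\varepsilon+w\ge W_0+\theta(1-1/q^*)+\varepsilon\left(\tfrac13-C\theta\right).$$

This proves (14). Its right side is a nonconstant fractional linear function of $\zeta$ with rational coefficients, so it generates $\mathbb Q(\zeta)$. □

**Corollary 1.** *There is a two-contaminant plant with rational data whose minimum consumption cannot be expressed in radicals. No linear or mixed-integer linear program with rational coefficients has an optimal solution of that value.*

**Proof.** Take the real root of $\zeta^5-\zeta-1$, whose Galois group is $S_5$. Fixing the integer variables of an optimal mixed-integer solution leaves a rational linear program, whose optimal value is rational. □

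**Remark.** Theorems 1–4 remain true if recycles are forbidden. The lower bounds apply to all networks, and the networks attaining them are acyclic. For membership in $\exists\mathbb R$, express acyclicity by $F_{ij}(t_j-t_i-1)\ge0$ with additional real variables $t_j$.

**Example.** The system $x-y=1$, $1/x-y=0$ gives a plant with 28 processes and a pinch target of 8 ton/h. Table 2 lists the seven processes belonging to the column of $x$.

**Table 2.** Limiting data for the column of $x$. Loads follow from (8).

| Process | $f$ (ton/h) | Inlet limits A, B (ppm) | Outlet limits A, B (ppm) |
|---|---|---|---|
| 1, supply | 1 | 0, 0 | 860.5, 760 |
| 2, supply | 1 | 0, 0 | 862, 760 |
| 3, chain | 1 | 865, 760 | 885, 885 |
| 4, chain | 1 | 886, 884 | 905, 1000.2 |
| 5, chain | 0.5 | 905, 1000.4 | 925, 1120 |
| 6, direct link | 1 | 865, 760 | 925, 1120 |
| 7, drain | 1.5 | 921⅔, 1120 | 1300, 1300 |

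The only solution has $x=(1+\sqrt5)/2$. The plant therefore has exactly one optimal network, and in it process 2 sends $\sqrt5/3$ ton/h to process 3.

## 4. Design with guaranteed consumption

We now show that the difficulties of Section 3 disappear at fixed tolerance when $K$ and $R$ are bounded. The base flows supply the estimate that controls the error.

**Theorem 5. (Approximation Scheme).** *Let recycles be allowed, and put $\Theta=K(1+\lceil\log_2R\rceil)$. For $0<\varepsilon\le1$, a feasible network with $W\le(1+\varepsilon)W^*$ can be computed in time*

$$\exp\!\big((2\Theta/\varepsilon)^{O(K)}\big)$$

*times a fixed polynomial in the input length. No bound on the loads or on the number of processes is needed.*

**Proof.** We may assume that $1/\varepsilon$ is an integer. It suffices to obtain the factor $(1+5\varepsilon)^2$. Put $\delta=\varepsilon^2/\Theta$ and $G=\sum_jg_j$. Let $m_s$ be the smallest positive limit of contaminant $s$.

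*Part 1: Total base flow.* By Lemma 1, $N_s(p):=\sum_{j:\,b_{js}\le p}L_{js}\le pW^*$. Therefore

$$\sum_j\frac{L_{js}}{b_{js}}=\frac{N_s(Rm_s)}{Rm_s}+\int_{m_s}^{Rm_s}\frac{N_s(p)}{p^2}\,dp\le(1+\ln R)W^*.$$

Summing over $s$ gives

$$G\le\Theta W^*,\qquad \delta G/\varepsilon\le\varepsilon W^*.\tag{16}$$

*Part 2: Bounding the process flows.* Start with any feasible network, of consumption $W$, and treat the processes one at a time.

First delete $F_{jj}$. This preserves $c_j$ and does not raise $u_j$. If now $F_j>g_j/\varepsilon$, put $\tau=g_j/(\varepsilon F_j)$ and multiply all flows into and out of $j$ by $\tau$. Bypass the remainder by adding $(1-\tau)F_{ij}F_{jk}/F_j$, computed from the old flows, to each $F_{ik}$ with $i,k\ne j$. Bypassed water that is not reused is discharged, or is not drawn if it is fresh.

The new outlet $c_j'=u_j+\varepsilon L_j/g_j$ satisfies $\tau c_j'+(1-\tau)u_j=c_j$. So all other processes keep their total flows and concentrations. In the end the consumption is at most $W$, and

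$$g_j\le F_j\le g_j/\varepsilon,\qquad u_j\le a_j,\qquad c_j\le(1+\varepsilon)b_j.$$

*Part 3: Finitely many operating modes.* For $z\ge0$, obtain $z^+$ by adding $\varepsilon m_s$ to each positive coordinate $z_s$. A zero inlet coordinate can be fed only by streams in which that coordinate is zero. Hence

$$\sum_iF_{ij}c_i^+\le F_ju_j^+,\qquad u_j^++L_j/F_j\le c_j^+,\qquad u_j^+\le(1+\varepsilon)a_j,\qquad c_j^+\le(1+2\varepsilon)b_j.$$

Let $\Gamma$ be the set of vectors whose coordinate $s$ is either zero or a number $\varepsilon m_s(1+\delta)^k\le6Rm_s$, with $k\ge0$ an integer. Then $|\Gamma|=(2\Theta/\varepsilon)^{O(K)}$.

A *mode* of process $j$ is a triple $(\alpha,\gamma,\varphi)$, where $\alpha,\gamma\in\Gamma$ and $\varphi$ is a multiple of $\delta g_j$ in $[g_j,g_j/\varepsilon]$, such that

$$\alpha+L_j/\varphi\le\gamma,\qquad \alpha\le(1+5\varepsilon)a_j,\qquad \gamma\le(1+5\varepsilon)b_j.\tag{17}$$

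Use binary variables to select one mode for each process. Let $I_\alpha$ be the total selected flow with inlet label $\alpha$, and $O_\gamma$ the total with outlet label $\gamma$. Both are linear in the selection variables. With further variables $z_{\gamma\alpha}\ge0$, consider

$$\begin{aligned}
\text{minimize}\quad&\sum_\alpha I_\alpha-\sum_{\gamma,\alpha}z_{\gamma\alpha}\\
\text{subject to}\quad&\sum_\alpha z_{\gamma\alpha}\le O_\gamma,\qquad \sum_\gamma z_{\gamma\alpha}\le I_\alpha,\qquad \sum_\gamma z_{\gamma\alpha}\gamma\le I_\alpha\alpha.
\end{aligned}\tag{18}$$

The network of Part 2 gives a solution. Round $u_j^+$ down and $c_j^+$ up to $\Gamma$, and round $F_j$ up to a multiple of $\delta g_j$. This yields a mode for each process. Divide all flows between processes by $(1+\delta)^2$, which compensates for the two roundings of concentration. Sum these flows by label to obtain $z$.

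The objective is at most $W+\delta G+2\delta G/\varepsilon$. By (16), the optimum of (18) is therefore at most $(1+3\varepsilon)W^*$.

*Part 4: Selecting the modes.* We use the standard combination of partial enumeration and basic solutions (Frieze and Clarke, 1984). There are $H=(K+2)|\Gamma|$ scalar constraints displayed in (18). Call a process *large* if $g_j>\delta G/H$. Fewer than $H/\delta$ processes are large.

Enumerate their modes. For each choice, relax the other selection variables and compute a basic optimal solution of the resulting linear program, if it is feasible. Keep the best solution. Its value $V$ is at most $(1+3\varepsilon)W^*$.

Apart from the $H$ constraints, the linear program has one equation for each process that is not large. A basic solution therefore splits at most $H$ processes between modes. The total flow $Q$ allotted to these processes satisfies $Q\le\delta G/\varepsilon\le\varepsilon W^*$.

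Run each split process alone on its base flow, which uses at most $Q$ in total. For unsplit processes $i,j$, set

$$F_{ij}=z_{\gamma_i\alpha_j}\,\frac{\varphi_i}{O_{\gamma_i}}\,\frac{\varphi_j}{I_{\alpha_j}},$$

and add freshwater to reach $F_j=\varphi_j$. By (18), these flows satisfy (1) and $\sum_iF_{ij}\gamma_i\le\varphi_j\alpha_j$. The comparison principle gives $c_j\le\gamma_j$ and $u_j\le\alpha_j$.

Omitting the split processes, as senders and as receivers, loses at most $2Q$ of the reuse $\sum z_{\gamma\alpha}$. It also removes $Q$ of the demand $\sum I_\alpha$. Including the split processes, the consumption is thus at most $V+2Q\le(1+5\varepsilon)W^*$.

Finally, multiply all flows by $1+5\varepsilon$. This divides all concentrations by the same factor, so (17) restores the original limits.

Each process has at most $|\Gamma|^2/(\varepsilon\delta)$ modes. Raising this number to the power $H/\delta$ gives the stated time. □

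**Theorem 6. (Necessity of the Restrictions).** *Unless P = NP, the following hold.*

*(a) For $K=2$ and $R<2$, no algorithm achieves the factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*(b) For $R\le2$ and unrestricted $K$, no polynomial-time algorithm achieves the factor $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$.*

*(c) For $K=7$ and unrestricted $R$, there is no polynomial-time approximation scheme.*

**Proof.** *Part (a).* Given triples of Boolean variables, it is NP-complete to decide whether exactly one variable in each triple can be made true (Schaefer, 1978). Impose $x+1/x=\frac52$ for each variable and $x+y+z=3$ for each triple. The value 2 represents true and $\frac12$ represents false.

Suppose that these equations hold with error $0.01$. Since $x+1/x-\frac52=(x-2)(x-\frac12)/x$, every variable is within $0.03$ of $\frac12$ or 2. Rounding then gives an exact solution.

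Copying variables multiplies errors by at most $O(T)$. By Theorem 1, satisfiable instances thus have $W^*=W_0\le5T$, while the others have $W^*\ge W_0+T^{-\kappa'}$ for an absolute constant $\kappa'$. An inverse polynomial tolerance distinguishes the two cases.

For (b) and (c) we use one observation. Order the processes of an acyclic water flow by reachability. By Dilworth's theorem (1950), the least number $k$ of chains partitioning them equals the largest size of a set of pairwise incomparable processes. The flow decomposes into paths, and each path meets such a set at most once. Therefore

$$W\ge k\min_jF_j.\tag{19}$$

A partition into $k$ chains can be found in polynomial time by bipartite matching.

*Part (b).* Given a graph, take one process and one contaminant for each vertex. Process $j$ has unit load of contaminant $j$ and no other load. Set $a_{js}=0$ if $s=j$ or $s$ is adjacent to $j$, and $a_{js}=1$ otherwise. Set $b_{jj}=1$ and all other outlet limits equal to 2.

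An independent set can be run in series on one unit of water. Conversely, contaminant $i$ is present at every inlet downstream of process $i$. Every feasible network is therefore acyclic, and its chains are independent sets. Since $F_j\ge1$, (19) shows that $W^*$ equals the chromatic number. Approximating that number within $n^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007).

*Part (c).* Partitioning a cubic graph into the fewest cliques is MAX SNP-hard, and so has no polynomial-time approximation scheme unless P = NP (Cerioli et al., 2008). Every cubic graph can be represented in polynomial time as the intersection graph of boxes $\prod_{t=1}^3[l_{jt},r_{jt}]$ (Adiga and Chandran, 2014). We may take the endpoints to be integers in $[1,2n]$.

Put $\Lambda=(2n^4)^{n+2}$. Give process $j$ seven contaminants, with the following pairs of load and inlet limit:

$$(\Lambda^j,\ 2\Lambda^{j-1}),\qquad(\Lambda^{l_{jt}},\ n\Lambda^{r_{jt}}),\qquad(\Lambda^{-r_{jt}},\ n\Lambda^{-l_{jt}})\qquad(t=1,2,3).$$

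Set $b_j=a_j+L_j$. These data have polynomial length. A clique can be run in increasing order of $j$ on one unit of water, so $W^*$ is at most the least number of cliques.

Conversely, take a feasible network with $W\le n$. The first contaminant gives $F_j\ge1-2/\Lambda$. Lemma 1 for this contaminant at $p=2a_{j1}$ gives $\min\{L_{j1},F_ja_{j1}\}\le2na_{j1}$, and hence $F_j\le2n$.

Call a pipe between processes *wide* if it carries at least $n^{-3}$. A simple path or cycle of wide pipes from $i$ to $j$ gives

$$a_j\ge u_j\ge\frac{L_i}{(2n^4)^{n+1}}>\frac{nL_i}\Lambda.$$

Comparing exponents, $i<j$, $l_{it}\le r_{jt}$ and $l_{jt}\le r_{it}$ for all $t$. So the wide pipes are acyclic, and their chains are cliques.

Replace the other pipes by freshwater and discharge. This adds at most $1/n$ to the consumption. By (19), we obtain a partition into $k$ cliques with $k(1-2/\Lambda)\le W+1/n$, so $k<W+1$. If $W>n$, singletons already achieve this bound. Every partition has at least $n/4$ cliques, so an approximation scheme for water would give one for clique partition. □

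## 5. Conclusions

The exact theory of single-contaminant water networks does not extend to two contaminants. Arbitrary polynomial equations can be encoded even after the flowsheet, the process flowrates and the key-component concentrations are known. The minimum consumption can have any algebraic degree, so no additional optimality condition can reduce the general problem to rational linear or mixed-integer linear programming.

A global guarantee within any fixed tolerance is nevertheless available in polynomial time when recycles are allowed and $K$ and $R$ are bounded. The constants of the scheme are large, and no practical efficiency is claimed. Two questions remain open here: whether such a scheme exists without recycles, and whether the bound on $R$ is needed for $2\le K\le6$.

## Notation

| Symbol | Meaning |
|---|---|
| $a_j$, $b_j$ | inlet and outlet concentration limits |
| $u_j$, $c_j$ | inlet and outlet concentrations |
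| $F_{ij}$, $F_j$, $D_j$ | pipe flow, process flow and discharge |
| $f_j$, $g_j$ | limiting flow and base flow |
| $L_j$ | contaminant load |
| $n$, $K$, $R$ | number of processes, number of contaminants and spread |
| $W$, $W^*$ | freshwater consumption and its infimum |
| $\xi_j$ | signal carried by a link |
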